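\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Vanishing Outputs and Vanishing Noise:\\ Existence of Observers for Nonlinear Infinite-Dimensional Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vanishing output vanishing state (VOVS) property lies between output-to-state stability (OSS) and zero-detectability. Its incremental version is necessary for estimating the state from measurements whose noise tends to zero. We determine what must be added to make it sufficient. We consider continuous semiflows on separable Banach spaces that either enter a $\sigma$-compact set after a fixed time or are linear with a reflexive state space. For such systems, every known vanishing noise bound admits a convergent observer if and only if the system is incrementally VOVS and piecewise stable modulo output. One observer serves all vanishing noises if and only if, in addition, a piecewise asymptotic gain exists. Observers are only required to be causal and convergent. For linear systems, tolerating vanishing process disturbances as well is equivalent to OSS. For linear systems on Hilbert spaces that are stable modulo output, we also identify the frequency sets for which zero-detectability implies VOVS.
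\end{abstract}

\section{Introduction}

An observer reconstructs the current state of a system from past measurements. A linear ordinary differential equation (ODE) has one precisely when it is detectable, and the usual observer still converges if the measurements carry noise that dies out. For nonlinear and for infinite-dimensional systems, detectability splits into several inequivalent notions. It is then no longer clear which notion governs which estimation problem.

\textbf{Vanishing outputs.}
Chen, Mironchenko and Wirth \cite{CMW} arrange three such notions in a chain. Output-to-state stability (OSS), due to Sontag and Wang \cite{SW}, bounds the state by a decaying transient plus a function of the past output. The vanishing output vanishing state (VOVS) property asks only that the state tend to zero whenever the output does. Zero-detectability asks this for identically zero outputs. For forward complete systems,
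\[
\text{OSS}\ \Rightarrow\ \text{VOVS}\ \Rightarrow\ \text{zero-detectability},
\]
and two linear examples in \cite[Section~6]{CMW} show that neither arrow can be reversed. The main theorem of \cite{CMW} describes OSS by Lyapunov functions. The meaning of VOVS for state estimation is not examined there.

One connection is immediate. If the outputs of two trajectories approach each other, a sensor with vanishing noise may produce the same record for both. No observer can follow both unless the states approach each other too. Hence incremental VOVS is necessary, and we ask:
\begin{quote}
\emph{Does incremental VOVS guarantee an observer that converges under vanishing measurement noise? If not, what exactly is missing?}
\end{quote}

\textbf{Existence of observers.}
The known characterizations concern observers whose error obeys a uniform $\mathcal{KL}$ estimate. Incremental input/output-to-state stability is necessary for these \cite{SW,ART}, and Kn\"ufer and M\"uller \cite{KM} proved that it is sufficient in discrete time; see \cite{SM} for necessity in continuous time. For mere convergence, there are necessary conditions and many sufficient ones, surveyed in \cite{BAA}. For instance, global complete observability together with OSS suffices for ODEs \cite{AP}. In infinite dimensions, Luenberger observers under approximate observability assumptions are studied in \cite{BASG}, where convergence is in general weak. We know of no earlier necessary and sufficient condition for convergence alone under vanishing noise, even for nonlinear ODEs.

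\textbf{Contribution.}
We answer the question for continuous semiflows on closed subsets of separable Banach spaces, under Assumption~\ref{ass}. This assumption covers forward complete ODEs, standard classes of retarded and parabolic equations, and all linear systems with bounded output operator on separable reflexive spaces. The answer depends on whether a vanishing bound for the noise, called an envelope, is known. Theorem~\ref{thm:main} states:

\emph{Every envelope admits an observer if and only if the system is incrementally VOVS and piecewise stable modulo output. A single observer works for all vanishing noises if and only if the system is piecewise stable modulo output and has a piecewise asymptotic gain.}

Here ``piecewise'' means that, for each accuracy, the property holds on each of countably many closed sets covering the state space. Necessity is proved for arbitrary causal maps and does not use Assumption~\ref{ass}. The stability condition is not redundant: a smooth flow on a compact three-manifold can be incrementally VOVS and violate it. Conversely, observers can exist without OSS.

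For linear systems, the piecewise conditions reduce to two inequalities, stability modulo output (SMO) and an asymptotic gain (AG). Each notion in the chain of \cite{CMW} is then matched with an estimation problem, as shown in Figure~\ref{fig}.

\begin{figure}[htbp]
\[
\begin{array}{cclc}
\text{OSS}&\Longleftrightarrow&\text{observer for vanishing noise and disturbances}&\text{Theorem~\ref{thm:oss}}\\
\Downarrow\\
\text{SMO, AG}&\Longleftrightarrow&\text{one observer for all vanishing noises}&\text{Corollary~\ref{cor:lin}}\\
\Downarrow\\
\text{SMO, VOVS}&\Longleftrightarrow&\text{an observer for each known envelope}&\text{Corollary~\ref{cor:lin}}\\
\Downarrow\\
\text{SMO, zero-detectability}&\Longleftrightarrow&\text{SMO, observer for exact measurements}&\text{Proposition~\ref{prop:min}}
\end{array}
\]
\caption{Linear systems on separable Hilbert spaces. No vertical arrow can be reversed.}
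\label{fig}
\end{figure}

Finally, we give a spectral test for the last step in Figure~\ref{fig}. An SMO, zero-detectable linear system on a separable Hilbert space is VOVS if the frequencies at which the Hautus test degenerates carry no Rajchman measure. This condition on the frequency set is sharp. As an application, we find exactly which envelopes can be tolerated in the example of \cite[Section~6.2]{CMW}.

\textbf{Organization.}
Section~\ref{sec:set} contains the definitions. Section~\ref{sec:nec} proves necessity, and Section~\ref{sec:suf} constructs the observers. Linear systems are treated in Section~\ref{sec:lin}, counterexamples in Section~\ref{sec:ex}, and the spectral test in Section~\ref{sec:spec}. Section~\ref{sec:dis} discusses the results and the origin of the methods. Two auxiliary lemmas are proved in the Appendix.

\textbf{Notation.}
We write $\R_+=[0,\infty)$ and $\N=\{1,2,\dots\}$. Upper and lower limits in $t$ are taken as $t\to\infty$. A set is $\sigma$-compact if it is a countable union of compact sets.

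\section{Problem setting}\label{sec:set}

\begin{definition}
A \emph{system} $\Sigma=(X,Y,\phi,h)$ consists of
\begin{enumerate}[(i)]
\item a nonempty closed subset $X$ of a separable Banach space with norm $\|\cdot\|$;
\item a Banach space $(Y,|\cdot|)$ and a continuous map $h:X\to Y$;
\item a continuous map $\phi:\R_+\times X\to X$ with $\phi(0,x)=x$ and $\phi(t+s,x)=\phi(t,\phi(s,x))$.
\end{enumerate}
Its output is $y(t,x):=h(\phi(t,x))$. The system is \emph{linear} if $X$ is the whole Banach space, $\phi(t,x)=T(t)x$ for a $C_0$-semigroup $T$ with generator $A$, and $h=C$ is a bounded linear operator.
\end{definition}

Unlike \cite{CMW}, we thus assume forward completeness and continuous dependence on the initial state. In particular, states and outputs depend continuously on $x$, uniformly on bounded time intervals. Balls are taken in $X$ and have positive radius. When a pair $x,x'\in X$ is understood, we write
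\[
\Delta\phi(t):=\|\phi(t,x)-\phi(t,x')\|,\qquad \Delta y(t):=|y(t,x)-y(t,x')|.
\]

\begin{definition}
A \emph{signal} is a piecewise continuous function $m:\R_+\to Y$. An \emph{estimator} $E$ assigns to each signal $m$ a function $E[m]:\R_+\to X$ such that $E[m](t)$ depends only on $m|_{[0,t]}$. Its \emph{error} on a pair $(x,m)$ is $\limsup\|E[m](t)-\phi(t,x)\|$.

An \emph{envelope} is a nonincreasing function $b:\R_+\to\R_+$ with limit zero. The estimator $E$ is
\begin{enumerate}[(i)]
\item a \emph{$b$-observer}, if its error is zero whenever $|m(t)-y(t,x)|\le b(t)$ for all $t\geq0$;
\item a \emph{universal observer}, if its error is zero whenever $m(t)-y(t,x)\to0$.
\end{enumerate}
We say that $\Sigma$ \emph{has observers for all envelopes} if there is a $b$-observer for every envelope $b$.
\end{definition}

A universal observer is a $b$-observer for all $b$ at once. We next introduce the corresponding properties of the system.

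\begin{definition}
$\Sigma$ is \emph{incrementally VOVS} if, for all $x,x'\in X$, $\Delta y(t)\to0$ implies $\Delta\phi(t)\to0$.
\end{definition}

\begin{definition}
Let $\eps>0$. A set $P\subset X$ is \emph{$\eps$-stable} if there is $\delta>0$ such that
\begin{equation}\label{eq:stable}
x,x'\in P,\quad t\ge0,\quad \max_{s\in[0,t]}\Delta y(s)\le\delta\quad\Rightarrow\quad\Delta\phi(t)\le\eps.
\end{equation}
It is \emph{$\eps$-attractive} if there is $\delta>0$ such that
\begin{equation}\label{eq:attr}
x\in P,\quad x'\in X,\quad \limsup\Delta y(t)\le\delta\quad\Rightarrow\quad\limsup\Delta\phi(t)\le\eps.
\end{equation}
$\Sigma$ is \emph{piecewise stable modulo output (piecewise SMO)} if, for every $\eps>0$, $X$ is a countable union of closed $\eps$-stable sets. It has a \emph{piecewise asymptotic gain (piecewise AG)} if, for every $\eps>0$, $X$ is a countable union of closed $\eps$-attractive sets.
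\end{definition}

\begin{remark}\label{rem:baire}
A piecewise AG implies incremental VOVS. By Baire's theorem and Lemma~\ref{lem:exh}, $\Sigma$ is piecewise SMO if and only if, for every $\eps>0$, each nonempty closed set has a nonempty relatively open $\eps$-stable subset. So the property excludes closed sets on which the system is everywhere sensitive to initial data in a way that the output does not reveal in time.
\end{remark}

For linear systems, incremental VOVS is the VOVS property of \cite[Definition~6.1]{CMW}. The piecewise notions simplify as well.

\begin{lemma}\label{lem:lin}
A linear system is piecewise SMO if and only if there is $K\ge1$ such that
\begin{equation}\label{eq:SMO}
\|T(t)x\|\le K\Bigl(\|x\|+\max_{s\in[0,t]}|y(s,x)|\Bigr),\qquad x\in X,\ t\ge0. \tag{SMO}
\end{equation}
It has a piecewise AG if and only if there is $\gamma>0$ such that
\begin{equation}\label{eq:AG}
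\limsup\|T(t)x\|\le\gamma\limsup|y(t,x)|,\qquad x\in X. \tag{AG}
\end{equation}
\end{lemma}

\begin{proof}
Under \eqref{eq:SMO}, every closed ball of radius $\eps/(4K)$ is $\eps$-stable with $\delta=\eps/(2K)$, and countably many such balls cover $X$. Conversely, if $\Sigma$ is piecewise SMO, Baire's theorem yields a $1$-stable closed ball of some radius $r$. Comparing its points with its center, we see that $\|x\|\le r$ and $\max_{[0,t]}|y(\cdot,x)|\le\delta$ imply $\|T(t)x\|\le1$. Scaling gives \eqref{eq:SMO}.

Under \eqref{eq:AG}, $X$ is $\eps$-attractive for every $\eps$. Conversely, if some nonempty set is $1$-attractive, then $\limsup|y(t,x)|\le\delta$ implies $\limsup\|T(t)x\|\le1$. Scaling gives \eqref{eq:AG}.
\end{proof}

Every bounded semigroup satisfies \eqref{eq:SMO}, and so does every linear OSS system \cite[Proposition~2.3]{CMWlin}. Applying \eqref{eq:SMO} to $T(n)x$, we obtain
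\begin{equation}\label{eq:restart}
\|T(t)x\|\le K\Bigl(\|T(n)x\|+\max_{s\in[n,t]}|y(s,x)|\Bigr),\qquad t\ge n\ge0.
\end{equation}

The construction of observers requires some compactness.

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}[(a)]
\item For some $\tau\ge0$, the set $\phi(\tau,X)$ is contained in a $\sigma$-compact subset of $X$.
\item $\Sigma$ is linear and $X$ is reflexive.
\end{enumerate}
\end{assumption}

\begin{remark}
For ODEs, (a) holds with $\tau=0$. It also holds if $\phi(\tau,\cdot)$ maps each set $\{x\mid\max_{[0,\tau]}\|\phi(\cdot,x)\|\le n\}$ into a compact set. This is the case for retarded equations with bounded delay and for semilinear equations with a compact semigroup, when the nonlinearity is bounded on bounded sets. An example is the reaction-diffusion equation of \cite[Section~7]{CMW}, posed on continuous functions with the supremum norm.
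\end{remark}

\section{Necessary conditions}\label{sec:nec}

An estimator may be discontinuous and need not satisfy any estimate. We therefore cannot read off bounds for the system from bounds for the estimator. Instead, we build the initial state and the noise step by step, in response to the estimates.

\begin{theorem}[Necessary conditions for observers]\label{thm:nec}
Let $\Sigma$ be a system.
\begin{enumerate}[(i)]
\item If $\Sigma$ has observers for all envelopes, then it is incrementally VOVS and piecewise SMO.
\item If $\Sigma$ has a universal observer, then it is piecewise SMO and has a piecewise AG.
\end{enumerate}
\end{theorem}

\begin{proof}
(i). Let $\Delta y(t)\to0$ for a pair $x,x'$, and put $b(t):=\sup_{s\ge t}\Delta y(s)$. Given the signal $y(\cdot,x)$, a $b$-observer converges to both trajectories. Thus $\Delta\phi(t)\to0$.

Suppose that $\Sigma$ is not piecewise SMO. By Lemma~\ref{lem:exh}, there are $\eps>0$ and a nonempty closed set $S$ with no nonempty relatively open $\eps$-stable subset.

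\textbf{Step 1: The envelope.} We construct times $\tau_k$ and closed balls $B_w$ centered in $S$, indexed by finite binary words $w$. Let $\tau_0:=0$, and take any such ball for the empty word.

Assume that $\tau_k$ and the balls for words $w$ of length $k$ are given. Let $U\subset B_w$ be an open ball with the same center, so small that trajectories starting in $U$ differ by at most $\eps$ on $[0,\tau_k]$. As $U\cap S$ is not $\eps$-stable, there are $x_{w0},x_{w1}\in U\cap S$ and $t_w$ with
\begin{equation}\label{eq:split}
\max_{s\in[0,t_w]}|y(s,x_{w0})-y(s,x_{w1})|\le2^{-k},\qquad \|\phi(t_w,x_{w0})-\phi(t_w,x_{w1})\|>\eps.
\end{equation}
The choice of $U$ forces $t_w>\tau_k$. Let $\tau_{k+1}:=1+\max_w t_w$, where $w$ ranges over the words of length $k$. For $i\in\{0,1\}$, choose a closed ball $B_{wi}\subset B_w$ with center $x_{wi}$ and radius at most $2^{-k}$ such that
\begin{equation}\label{eq:near}
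\|\phi(s,x)-\phi(s,x_{wi})\|\le\frac\eps4,\quad |y(s,x)-y(s,x_{wi})|\le2^{-k},\qquad x\in B_{wi},\ s\in[0,\tau_{k+1}].
\end{equation}
Define the envelope by $b:=2^{1-k}$ on $[\tau_k,\tau_{k+1})$.

\textbf{Step 2: Every estimator fails.} Let $E$ be an estimator. Assume that a word $w$ of length $k$ has been selected and that $m$ is defined on $[0,\tau_k)$. Set $m:=y(\cdot,x_{w0})$ on $[\tau_k,t_w]$. This determines $E[m](t_w)$. By \eqref{eq:split}, there is $i\in\{0,1\}$ with
\[
\|E[m](t_w)-\phi(t_w,x_{wi})\|>\eps/2.
\]
Select the word $wi$, and set $m:=y(\cdot,x_{wi})$ on $(t_w,\tau_{k+1})$.

The selected balls are nested and their radii tend to zero, so they share a point $x$. By \eqref{eq:split} and \eqref{eq:near}, we have $|m-y(\cdot,x)|\le b$ on $\R_+$, while $\|E[m](t_w)-\phi(t_w,x)\|>\eps/4$ for every selected $w$. Hence $E$ is not a $b$-observer.

(ii). Let $E$ be a universal observer. By (i), $\Sigma$ is piecewise SMO. If it has no piecewise AG, Lemma~\ref{lem:exh} gives $\eps>0$ and a nonempty closed set $S$ with no nonempty relatively open $\eps$-attractive subset.

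Start with $t_0:=0$, $m(0):=0$ and a closed ball $B_0$ centered in $S$. Assume that $m$ is defined on $[0,t_{k-1}]$ and that a closed ball $B_{k-1}$ centered in $S$ is given. There are $x_k\in S$ in the interior of $B_{k-1}$ and $x_k'\in X$ such that, for this pair,
\[
\limsup\Delta y(t)\le1/k,\qquad\limsup\Delta\phi(t)>\eps.
\]
Choose $s_k>t_{k-1}+1$ with $\Delta y\le2/k$ on $[s_k,\infty)$. Extend $m$ to a signal $m_k$ that equals $y(\cdot,x_k)$ on $(t_{k-1},s_k]$ and $y(\cdot,x_k')$ on $(s_k,\infty)$. Since $E$ is universal, $E[m_k](t)-\phi(t,x_k')\to0$. So there is $t_k>s_k$ with
\[
\|E[m_k](t_k)-\phi(t_k,x_k)\|>\eps.
\]
Set $m:=m_k$ on $[0,t_k]$. Choose a closed ball $B_k\subset B_{k-1}$ with center $x_k$ and radius at most $1/k$, so small that on $[0,t_k]$ the states and outputs from $B_k$ are within $\eps/2$ and $1/k$, respectively, of those from $x_k$.

Let $x$ be the common point of the $B_k$. Then $|m-y(\cdot,x)|\le3/k$ on $(t_{k-1},t_k]$, so the noise vanishes. But $\|E[m](t_k)-\phi(t_k,x)\|>\eps/2$ for all $k$, a contradiction.
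\end{proof}

\section{Construction of observers}\label{sec:suf}

Under Assumption~\ref{ass}, the conditions of Theorem~\ref{thm:nec} are also sufficient. This is our main result.

\begin{theorem}[Criterion for the existence of observers]\label{thm:main}
Let $\Sigma$ satisfy Assumption~\ref{ass}.
\begin{enumerate}[(i)]
\item $\Sigma$ has observers for all envelopes if and only if it is incrementally VOVS and piecewise SMO.
\item $\Sigma$ has a universal observer if and only if it is piecewise SMO and has a piecewise AG.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:nec}. For sufficiency, apply Proposition~\ref{prop:approx} below with $\eps=1/(3j)$, $j\in\N$, and merge the resulting estimators by Lemma~\ref{lem:merge}.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $\Sigma$ be piecewise SMO and satisfy Assumption~\ref{ass}, and let $\eps>0$.
\begin{enumerate}[(i)]
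\item If $\Sigma$ is incrementally VOVS and $b$ is an envelope, then some estimator has error at most $2\eps$ on all pairs with $|m-y(\cdot,x)|\le b$.
\item If $\Sigma$ has a piecewise AG, then some estimator has error at most $2\eps$ on all pairs with $m(t)-y(t,x)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat both statements together, putting $b\equiv\infty$ in (ii).

Under Assumption~\ref{ass}(a), let $Z$ be a $\sigma$-compact set containing $\phi(\tau,X)$, and call the compact subsets of $X$ \emph{cells}. It suffices to handle initial states in $Z$, because the estimator can be started at time $\tau$ and $b(\tau+\cdot)\le b$. Under Assumption~\ref{ass}(b), let $Z:=X$, and call the bounded closed convex sets \emph{cells}. These are weakly compact. In both cases, the intersection of a cell with a closed ball is a cell, and a decreasing family of nonempty cells has a common point.

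\textbf{Step 1: Candidates.} Cover $Z$ by countably many cells $P$, each satisfying \eqref{eq:stable} with some $\delta_P>0$. In (ii), we require \eqref{eq:attr} as well, with the same $\delta_P$. Under (a), such cells arise by intersecting the given closed sets with compact sets. Under (b), small closed balls will do, by the proof of Lemma~\ref{lem:lin}.

For each $P$ and $n\in\N$, use continuity and separability to cover $P$ by countably many nonempty cells $Q\subset P$ such that any two outputs from $Q$ differ by at most $\delta_P$ on $[0,n]$. List all the triples $(Q,n,\delta_P)$ in a sequence, and call them \emph{candidates}.

Given a signal $m$, a \emph{witness} for the candidate $(Q,n,\delta)$ at time $t$ is a point $\xi\in Q$ with
\begin{equation}\label{eq:wit}
|y(s,\xi)-m(s)|\le\min\{b(s),\delta/2\}\qquad\text{for } n\le s\le t.
\end{equation}
The witnesses form a cell, possibly empty, which decreases with $t$. At time $t$, take the first candidate that has a witness, choose a witness $\xi_t$, and set $E[m](t):=\phi(t,\xi_t)$. If no candidate has a witness, output a fixed point of $X$. All choices are made using $m|_{[0,t]}$ only.

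\textbf{Step 2: The candidate stops changing.} Let $(x,m)$ be a pair as in the statement, with $x\in Z$. Choose $P\ni x$, then $n$ with $|m-y(\cdot,x)|\le\delta_P/2$ on $[n,\infty)$, and then a corresponding $Q\ni x$. For this candidate, $x$ is a witness at all times. Hence the index of the candidate in use is bounded. It is also nondecreasing, so one candidate $(Q,n,\delta)$ is used for all large $t$. Its witness sets are nonempty and decreasing, and thus have a common point $x^*$. This point may differ from $x$.

\textbf{Step 3: The error.} For large $t$, the outputs from $\xi_t$ and $x^*$ differ by at most $\delta$ on $[0,t]$. On $[0,n]$ this follows from the choice of $Q$, and on $[n,t]$ from \eqref{eq:wit}. By \eqref{eq:stable},
\[
\|E[m](t)-\phi(t,x^*)\|\le\eps.
\]
Now consider the pair $x^*,x$. In (i), $\Delta y\le2b$ on $[n,\infty)$, so incremental VOVS gives $\Delta\phi(t)\to0$. In (ii), $\limsup\Delta y(t)\le\delta/2$, so \eqref{eq:attr} gives $\limsup\Delta\phi(t)\le\eps$. In both cases the error is at most $2\eps$.
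\end{proof}

For two common classes of systems, incremental VOVS alone is the answer.

\begin{corollary}
Let Assumption~\ref{ass} hold. Suppose that each $\phi(t,\cdot)$ is nonexpansive, or that every trajectory converges. Then $\Sigma$ has observers for all envelopes if and only if it is incrementally VOVS.
\end{corollary}

\begin{proof}
We check that $\Sigma$ is piecewise SMO. In the nonexpansive case, closed balls of radius $\eps/2$ are $\eps$-stable. In the convergent case, $X$ is the union of the closed sets
\[
X_n:=\{x\mid\|\phi(t,x)-\phi(n,x)\|\le\eps/3\ \text{ for all } t\ge n\}.
\]
Cover $X_n$ by countably many closed balls whose trajectories differ by at most $\eps/3$ on $[0,n]$. Their intersections with $X_n$ are $\eps$-stable.
\end{proof}

\section{Linear systems}\label{sec:lin}

Theorem~\ref{thm:main} and Lemma~\ref{lem:lin} give the two middle lines of Figure~\ref{fig}.

\begin{corollary}\label{cor:lin}
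A linear system on a separable reflexive space has observers for all envelopes if and only if it is VOVS and satisfies \eqref{eq:SMO}. It has a universal observer if and only if it satisfies \eqref{eq:SMO} and \eqref{eq:AG}.
\end{corollary}

On Hilbert spaces, we can treat a single envelope and give the observer explicitly.

\begin{proposition}\label{prop:min}
Let $\Sigma$ be a linear system on a separable Hilbert space satisfying \eqref{eq:SMO}, and let $b$ be an envelope. A $b$-observer exists if and only if, for all $x\in X$,
\begin{equation}\label{eq:bvovs}
|y(\cdot,x)|\le b\quad\Rightarrow\quad T(t)x\to0.
\end{equation}
In this case, one $b$-observer is $E[m](t):=T(t)\xi_t$, where $\xi_t$ is the element of least norm in
\[
F_t:=\{\xi\in X\mid |CT(s)\xi-m(s)|\le b(s)\ \text{ for } s\in[0,t]\},
\]
and $\xi_t:=0$ if $F_t$ is empty.
\end{proposition}

\begin{proof}
If $|y(\cdot,x)|\le b$, the zero signal is compatible with both $x$ and $0$. This proves necessity.

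Assume \eqref{eq:bvovs}, and let $|m-y(\cdot,x)|\le b$. The sets $F_t$ are closed, convex and decreasing, and they contain $x$. For $t\ge s$, the projection inequality for $F_s$ gives
\[
\|\xi_t-\xi_s\|^2\le\|\xi_t\|^2-\|\xi_s\|^2.
\]
As $\|\xi_t\|$ is nondecreasing and bounded by $\|x\|$, the points $\xi_t$ converge to some $\xi\in\bigcap_tF_t$. By \eqref{eq:bvovs} applied to $(\xi-x)/2$, we have $T(t)(\xi-x)\to0$. For each $n$, \eqref{eq:restart} yields
\[
\limsup\|T(t)(\xi_t-\xi)\|\le K\limsup\bigl(\|T(n)(\xi_t-\xi)\|+2b(n)\bigr)=2Kb(n).
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

For $b=0$, condition \eqref{eq:bvovs} is zero-detectability. This gives the last line of Figure~\ref{fig}.

For the first line, consider mild solutions $u$ of $\dot u=Au+d$, with $d:\R_+\to X$ piecewise continuous. Call an estimator \emph{disturbance tolerant} if $E[m](t)-u(t)\to0$ whenever $d(t)\to0$ and $m(t)-Cu(t)\to0$.

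\begin{theorem}\label{thm:oss}
A linear system on a separable Banach space has a disturbance tolerant estimator if and only if it is OSS.
\end{theorem}

\begin{proof}
By \cite[Proposition~2.3]{CMWlin}, OSS of a linear system is equivalent to an estimate
\[
\|T(t)x\|\le Me^{-\alpha t}\|x\|+c\max_{s\in[0,t]}|y(s,x)|,\qquad M,\alpha,c>0.
\]
By iteration, this is equivalent to the existence of $\tau,c>0$ with
\begin{equation}\label{eq:hor}
\|T(\tau)x\|\le\tfrac14\|x\|+c\max_{s\in[0,\tau]}|y(s,x)|,\qquad x\in X.
\end{equation}

($\Rightarrow$) A disturbance tolerant estimator $E$ is a universal observer. Hence \eqref{eq:SMO} holds by Theorem~\ref{thm:nec} and Lemma~\ref{lem:lin}. Suppose that \eqref{eq:hor} fails for all $\tau,c$. Then there are unit vectors $x_n$ with
\[
\|T(2n)x_n\|>\tfrac14+n\eta_n,\qquad \eta_n:=\max_{s\in[0,2n]}|y(s,x_n)|.
\]
By \eqref{eq:SMO}, $n\eta_n\le K(1+\eta_n)$. So for $n\ge2K$ we have $\eta_n\le2K/n$ and $\|T(s)x_n\|\le2K$ on $[0,2n]$. By \eqref{eq:restart}, $\|T(n)x_n\|\ge1/(4K)-\eta_n$.

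The function $u_n(s):=(1-|s-n|/n)T(s)x_n$ is a mild solution on $[0,2n]$ with $\|d\|\le2K/n$ and $|Cu_n|\le\eta_n$. It vanishes at both endpoints. Concatenating these functions gives a solution $u$ with $d(t)\to0$ and $Cu(t)\to0$, but $u(t)\not\to0$. Then $E[0]$ must converge both to $u$ and to the zero solution, which is impossible.

($\Leftarrow$) This is the usual moving horizon argument, cf.\ \cite{KM}. Put $z_0:=0$. Given $z_k$, choose $\xi_k$ that minimizes
\[
J_k(\xi):=\tfrac14\|\xi-z_k\|+c\sup_{s\in[0,\tau]}|CT(s)\xi-m(k\tau+s)|
\]
up to $2^{-k}$, and set $z_{k+1}:=T(\tau)\xi_k$. Let $E[m](t):=T(t-k\tau)z_k$ on $[k\tau,(k+1)\tau)$. With $v_k:=u(k\tau)$, \eqref{eq:hor} gives
\[
\|T(\tau)(\xi_k-v_k)\|\le J_k(\xi_k)+J_k(v_k)\le2J_k(v_k)+2^{-k}.
\]
Since $d$ and the noise vanish, $J_k(v_k)=\frac14\|z_k-v_k\|+o(1)$, and $u(k\tau+s)-T(s)v_k\to0$ uniformly in $s\in[0,\tau]$. Thus $\|z_{k+1}-v_{k+1}\|\le\frac12\|z_k-v_k\|+o(1)$, and $E[m](t)-u(t)\to0$.
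\end{proof}

\section{Counterexamples}\label{sec:ex}

We first note that the lines of Figure~\ref{fig} are distinct. A strongly but not exponentially stable semigroup with $C=0$ satisfies \eqref{eq:SMO} and \eqref{eq:AG} without being OSS. The system $\dot x=0$, $Ce_n=e_n/n$ on $\ell^2$ from \cite[Section~6.1]{CMW} satisfies \eqref{eq:SMO} and VOVS, but not \eqref{eq:AG}. So it has observers for all envelopes and no universal one. The last two lines are separated by Proposition~\ref{prop:log} below.

\subsection{Incremental VOVS does not imply piecewise SMO}

Let $X$ be the suspension of the toral automorphism $L=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, smoothly embedded in a Euclidean space. Let $\phi$ be the suspension flow and $\theta:X\to\R/\mathbb Z$ its phase. Denote by $\Gamma$ the periodic orbit through the fixed point $0$ of $L$. Take a closed neighborhood $U$ of $\Gamma$ and a smooth function $\chi\ge0$ that vanishes exactly on $U$, and put
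\[
h(x):=\bigl(e^{2\pi i\theta(x)},\ \chi(x),\ \chi(x)x\bigr).
\]
Distinct points have the same output if and only if they lie in $U$ and have the same phase. Thus the sensor sees the whole state outside $U$.

\begin{proposition}
If $U$ is thin enough, this system is incrementally VOVS but not piecewise SMO. Hence some envelope admits no observer.
\end{proposition}

\begin{proof}
Let $\Delta y(t)\to0$. The phase difference is constant, hence zero. Consider the two orbits of $L$ obtained at phase zero. Every limit pair has equal outputs, so the upper limit of their distance is at most the diameter of $U\cap\theta^{-1}(0)$. If this diameter is small, their difference has no unstable component and therefore tends to zero. This proves incremental VOVS.

Fix $\eps>0$ so small that $U$ contains the $2\eps$-neighborhood of $\Gamma$ and that distinct points on a local unstable line eventually reach distance $\eps$. Let $V\subset X$ be nonempty and open, and let $\delta>0$. The stable line of $0$ is dense in the torus, so some $x\in V$ is attracted to $\Gamma$. Choose $t_0$ after which its trajectory stays within $\eps$ of $\Gamma$. Take $x'\in V\setminus\{x\}$ on the unstable line of $x$, so close that $\Delta y\le\delta$ and $\Delta\phi<\eps$ on $[0,t_0]$.

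Let $t_1>t_0$ be the first time with $\Delta\phi(t_1)=\eps$. On $[t_0,t_1]$, both trajectories lie in $U$ and have the same phase, so $\Delta y=0$ there. Hence $V$ is not $\eps/2$-stable. Remark~\ref{rem:baire} and Theorem~\ref{thm:nec} finish the proof.
\end{proof}

The implication also fails for linear systems. Let $T$ be the left shift on $L^2(\R_+,e^{-s}\dd s)$, and let $C$ be the restriction to $L^2(0,1)$. Then $\|T(t)x\|^2\le\sum_{k\ge0}e^{-k}|y(t+k,x)|^2$, so even \eqref{eq:AG} holds. But if $x$ is supported in $(n+1,n+2)$, then $y(\cdot,x)=0$ on $[0,n]$ and $\|T(n)x\|=e^{n/2}\|x\|$. So \eqref{eq:SMO} fails.

\subsection{For nonlinear systems, OSS is neither necessary nor sufficient}

Consider $\dot x=x-x^3$ on $\R$ with a smooth odd output map satisfying $h=0$ on $[-\frac12,\frac12]$ and $h(1)=1$. Rounding $m(t)$ to a nearest point of $\{-1,0,1\}$ is a universal observer. Yet arbitrarily small positive states reach $\frac12$ with zero output, so the system is not OSS. In particular, the word ``piecewise'' cannot be dropped from Theorem~\ref{thm:main}.

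The system $\dot x=x$, $y=\operatorname{arsinh}x$ is OSS, since $|x|=\sinh|y|$. For $x\ne x'$ of the same sign, $\Delta y(t)\le|\log(x/x')|$, with equality in the limit. For all other distinct pairs, $\Delta y$ is unbounded. Hence the system is incrementally VOVS. As $\Delta\phi(t)\to\infty$ for $x\neq x'$, no interval is $1$-stable, and some envelope admits no observer.

\subsection{Assumption~\ref{ass} cannot be omitted from Theorem~\ref{thm:main}(i)}

On $X=c_0(\N\times(\N\cup\{0\}))$, with $Y=c_0(\N\times\N)$, consider
\begin{equation}\label{eq:c0}
\dot x=0,\qquad (Cx)_{k,n}:=2^{-n}\bigl(x_{k,n}-x_{k,0}/k\bigr).
\end{equation}

\begin{proposition}
System \eqref{eq:c0} satisfies \eqref{eq:SMO} and VOVS, but has no $b$-observer for any strictly positive envelope $b$.
\end{proposition}

\begin{proof}
The first claim holds because $T(t)=I$ and $C$ is injective on $c_0$. Let $w_{k,N}$ have the entry $1$ at $(k,0)$, the entry $1/k$ at $(k,1),\dots,(k,N)$, and zeros elsewhere. Then $|Cw_{k,N}|\le2^{-N}$.

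Suppose that $E$ is a $b$-observer. Say that $x$ \emph{fits} on $[0,t]$ if $\sup_{s\le t}|m(s)-Cx|/b(s)<1$. This is preserved under small changes of $Cx$. Start with $x^0:=0$, $t_0:=0$ and $m(0):=0$.

Assume that $x^{k-1}$ fits on $[0,t_{k-1}]$. For large $N$, so does $\tilde x^k:=x^{k-1}+w_{k,N}$. Continue $m$ by the constant $C\tilde x^k$ up to a time $t_k>t_{k-1}+1$ at which $\|E[m](t_k)-\tilde x^k\|<\frac14$. Such a time exists because $E$ is a $b$-observer. For large $N'$, the point $x^k:=\tilde x^k-w_{k,N'}$ fits on $[0,t_k]$.

The increments $x^k-x^{k-1}$ have disjoint supports and norms at most $1/k$. Hence $x^k\to x\in X$, and $|m-Cx|\le b$. The $(k,0)$ entry of $x$ is $0$, while that of $\tilde x^k$ is $1$. Thus $\|E[m](t_k)-x\|>\frac34$ for all $k$, a contradiction.
\end{proof}

\section{A spectral test and conservative systems}\label{sec:spec}

In this section, $\Sigma$ is linear and $X$ is a separable complex Hilbert space. The frequencies at which the Hautus test degenerates form the closed set
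\[
\Lambda:=\Bigl\{\omega\in\R\ \Big|\ \inf_{x\in D(A),\,\|x\|=1}\bigl(\|(A-i\omega)x\|+|Cx|\bigr)=0\Bigr\}.
\]
Note that $i\Lambda\subset\sigma(A)$. A \emph{Rajchman measure} is a nonzero finite positive measure $\mu$ on $\R$ with $\int e^{is\nu}\dd\mu(\nu)\to0$ as $s\to\infty$. By Wiener's theorem, it has no atoms.

\begin{theorem}[Spectral test for VOVS]\label{thm:spec}
For a closed set $F\subset\R$, the following are equivalent:
\begin{enumerate}[(i)]
\item No Rajchman measure is supported in $F$.
\item Every zero-detectable linear system on a separable complex Hilbert space with \eqref{eq:SMO} and $\Lambda\subset F$ is VOVS, and hence has observers for all envelopes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Suppose that $y:=y(\cdot,x)$ tends to zero but $u(t):=T(t)x$ does not. By \eqref{eq:SMO}, $u$ is bounded. It is uniformly continuous, by \eqref{eq:SMO} applied to $T(s)x-x$ and the uniform continuity of $y$. By \eqref{eq:restart}, $\liminf\|u(t)\|>0$. Put $u(t):=x$ for $t<0$.

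For bounded continuous $f$, let $\mathcal M f$ be the limit of $\frac1n\int_0^nf$ along a fixed free ultrafilter. This mean is positive and translation invariant, and it annihilates functions that tend to zero. The function $r(s):=\mathcal M\langle u(\cdot+s),u(\cdot)\rangle$ is continuous and positive definite, with $r(0)>0$. By Bochner's theorem, $r(s)=\int e^{is\nu}\dd\mu(\nu)$ for a nonzero finite positive measure $\mu$.

\textbf{Step 1: $\mu$ is a Rajchman measure.} Let $s_k\uparrow\infty$ and $r(s_k)\to c$. Passing to a subsequence, we may assume that $u(s_k)$ converges weakly to some $z$. For each $s\ge0$, $CT(s)z$ is the weak limit of $y(s+s_k)$ and thus vanishes. By zero-detectability, $T(t)z\to0$.

By Mazur's lemma, there are finite convex combinations $z_j=\sum_{k\ge j}\alpha_{jk}u(s_k)$ that converge to $z$ in norm. Applying \eqref{eq:SMO} to $z_j-z$ gives
\[
\limsup_{t\to\infty}\|T(t)z_j\|\le K\Bigl(\|z_j-z\|+\sup_{s\ge s_j}|y(s)|\Bigr)\to0,\qquad j\to\infty.
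\]
Hence $\sum_k\alpha_{jk}r(s_k)=\mathcal M\langle T(\cdot)z_j,u(\cdot)\rangle\to0$, and so $c=0$. As $r$ is bounded, $r(s)\to0$.

\textbf{Step 2: $\mu$ is supported in $\Lambda$.} For $g\in C_c(\R)$, put $u_g(t):=\int g(s)u(t+s)\dd s$ and $G(\nu):=\int g(s)e^{is\nu}\dd s$. Since $u$ is bounded and uniformly continuous, $\mathcal M$ commutes with these integrals, and
\[
\mathcal M\|u_g\|^2=\iint g(s)\overline{g(s')}\,r(s-s')\dd s\dd s'=\int|G|^2\dd\mu.
\]
Let $\omega\notin\Lambda$, so that $\|w\|\le\kappa(\|(A-i\omega)w\|+|Cw|)$ on $D(A)$ for some $\kappa>0$. For $g\in C_c^1(\R)$ and large $t$, we have $u_g(t)\in D(A)$ and $(A-i\omega)u_g(t)=-u_{g'+i\omega g}(t)$. Moreover, $Cu_g(t)\to0$. Taking means, we obtain
\[
\int|G|^2\dd\mu\le\kappa^2\int|\nu-\omega|^2|G(\nu)|^2\dd\mu(\nu).
\]
By density in $W^{1,1}(\R)$, this holds for all Schwartz functions $g$. Take $G$ smooth, supported in $|\nu-\omega|\le1/(2\kappa)$, with $G(\omega)\ne0$. Then $\int|G|^2\dd\mu=0$, so $\omega\notin\operatorname{supp}\mu$. Steps 1 and 2 contradict (i).

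(ii) $\Rightarrow$ (i). For a nonzero, compactly supported, finite positive measure $\mu$, define the system $\Sigma_\mu$ on $L^2(\mu)$ by
\[
(T(t)f)(\nu):=e^{i\nu t}f(\nu),\qquad Cf:=\int f\dd\mu.
\]
It is isometric, so \eqref{eq:SMO} holds, and $\Lambda\subset\operatorname{supp}\mu$. Its output is the Fourier transform of $f\mu$, an entire function. Hence zero output forces $f=0$, and $\Sigma_\mu$ is zero-detectable.

If $F$ supports a Rajchman measure, multiplication by a smooth cutoff gives a compactly supported one, $\mu$. The initial state $f=1$ then shows that $\Sigma_\mu$ is not VOVS.
\end{proof}

The example of \cite[Section~6.2]{CMW} is $\Sigma_\mu$ for Lebesgue measure on $(0,1)$. We can now say exactly how fast its measurement noise must decay.

\begin{proposition}\label{prop:log}
Let $\mu$ be Lebesgue measure on $(0,1)$. Then $\Sigma_\mu$ has a $b$-observer if and only if
\[
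\int_1^\infty\frac{\log(1/b(t))}{t^2}\dd t=\infty,
\]
where $\log(1/0):=\infty$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:min}, a $b$-observer exists if and only if no $f\ne0$ satisfies $|y(\cdot,f)|\le b$. Deciding this is a classical problem of Fourier analysis \cite{Koo}, and we recall the argument.

For $f\ne0$, the function $t\mapsto\int_0^1e^{i\nu t}f(\nu)\dd\nu$ is nonzero, bounded and holomorphic in the upper half-plane. The logarithm of its modulus is therefore integrable on $\R$ against $(1+t^2)^{-1}$. So $|y(\cdot,f)|\le b$ forces the integral in the statement to be finite.

Conversely, let it be finite. Then $b>0$. Put $w:=\log(1/b)$ and $t_k:=\inf\{t\ge1\mid w(t)\ge k\}$ for $k\in\N$. We have
\[
\sum_k\frac1{t_k}=\int_1^\infty\frac{\#\{k\mid t_k<t\}}{t^2}\dd t\le\int_1^\infty\frac{\max\{w(t),0\}}{t^2}\dd t<\infty.
\]
Choose $k_0$ with $\sum_{k\ge k_0}6/t_k\le1$. Let $f$ be the density of a sum of independent random variables, uniformly distributed on $[0,6/t_k]$ for $k\ge k_0$. It is bounded and supported in $[0,1]$. For $t\ge1$,
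\[
|y(t,f)|=\prod_{k\ge k_0}\Bigl|\frac{\sin(3t/t_k)}{3t/t_k}\Bigr|\le3^{-\#\{k\ge k_0\mid t_k\le t\}}\le e^{k_0}b(t).
\]
Hence a nonzero multiple of $f$ has output bounded by $b$ on $\R_+$.
\end{proof}

Thus noise of size $e^{-t/\log t}$ can be tolerated, while noise of size $e^{-\sqrt t}$ cannot. If the interval is replaced by a Cantor set, the answer becomes arithmetic. For $0<\xi<\frac12$, let $\mu_\xi$ be the natural measure on the symmetric Cantor set in $[0,1]$ with dissection ratio $\xi$.

\begin{corollary}
$\Sigma_{\mu_\xi}$ has observers for all envelopes if and only if $1/\xi$ is a Pisot number.
\end{corollary}

\begin{proof}
We use the theorems of Salem and of Salem and Zygmund \cite{Sal}. If $1/\xi$ is not a Pisot number, then $\mu_\xi$ is a Rajchman measure, so VOVS fails. If it is one, the Cantor set is a set of uniqueness for trigonometric series and supports no Rajchman measure. Then Theorem~\ref{thm:spec} applies.
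\end{proof}

So all envelopes are tolerated for $\xi=1/3$, but not for the thinner set with $\xi=3/10$. In none of these examples can one dispense with knowing the envelope.

\begin{proposition}
If $X$ is infinite-dimensional, $T$ is unitary and $C$ is compact, then $\Sigma$ has no universal observer.
\end{proposition}

\begin{proof}
The spectral theorem provides pairwise orthogonal nonzero closed invariant subspaces $X_n$, $n\in\N$. Unit vectors chosen from them tend weakly to zero, so $\|C|_{X_n}\|\to0$. A unit vector $x\in X_n$ satisfies $\|T(t)x\|=1$ and $|y(t,x)|\le\|C|_{X_n}\|$ for all $t$. Hence \eqref{eq:AG} fails, and Corollary~\ref{cor:lin} applies.
\end{proof}

For example, a zero-detectable undamped string with finitely many bounded sensors has countable spectrum. It therefore has observers for all envelopes, but no universal observer.

\section{Discussion and outlook}\label{sec:dis}

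\textbf{Comparison with robust estimation.}
The results of \cite{SW,ART,KM,SM} relate a uniform estimate for the observer to a uniform estimate for the system. Theorem~\ref{thm:nec} assumes no estimate for the observer, and Theorem~\ref{thm:main} applies to systems that are not OSS. Likewise, the new part of Theorem~\ref{thm:oss} is that convergence alone forces OSS.

\textbf{Relation to ill-posed problems and inductive inference.}
For $\dot x=0$, Corollary~\ref{cor:lin} reflects two classical facts. An injective operator on a Hilbert space can be regularized if the noise level is known \cite{EHN}. Without that knowledge, regularization is possible only in the well-posed case, as shown by Bakushinskii \cite{Bak}. System \eqref{eq:c0} is a variant of the known nonregularizable operators \cite{VPP}. The estimator in Proposition~\ref{prop:min} combines the residual method with set-membership estimation \cite{Sch}. The stability conditions have no counterpart in the static theory, where they hold automatically.

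The list of candidates in Section~\ref{sec:suf} follows Gold's identification by enumeration \cite{Gold}, and the proof of Theorem~\ref{thm:nec}(ii) resembles the locking argument of \cite{BB}. Lemma~\ref{lem:merge} is Lepskii's selection rule \cite{Lep}. Piecewise SMO is a version, modulo output, of the hereditary nonsensitivity of Glasner and Megrelishvili \cite{GM}.

\textbf{Relation to semigroup stability.}
Theorem~\ref{thm:spec} is in the spirit of the theorem of Arendt and Batty \cite{AB} and Lyubich and V\~u \cite{LV}. The connection between Rajchman measures and weak stability is classical; see \cite{EFNS}. Here the semigroup may grow exponentially, and only the part $\Lambda$ of the boundary spectrum matters.

\textbf{Limitations and open problems.}
Our observers may use the entire measurement history. We claim neither a finite-dimensional realization nor a rate of convergence. For nonlinear systems, we have not characterized the existence of a $b$-observer for one given envelope, and we have not treated process disturbances. We also do not know whether Assumption~\ref{ass} is needed in Theorem~\ref{thm:main}(ii).

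\appendix
\section{Auxiliary results}

The first lemma is a standard exhaustion argument.

\begin{lemma}\label{lem:exh}
Let $\mathcal P$ be a family of subsets of $X$ that is closed under taking subsets. Suppose that $X$ is not a countable union of closed members of $\mathcal P$. Then there is a nonempty closed set $S\subset X$ such that no nonempty relatively open subset of $S$ belongs to $\mathcal P$.
\end{lemma}

\begin{proof}
Let $G$ be the union of all open subsets of $X$ that can be covered by countably many closed members of $\mathcal P$. By separability, $G$ has such a cover too. Hence the closed set $S:=X\setminus G$ is nonempty.

Suppose that $U$ is open and $\emptyset\ne U\cap S\in\mathcal P$. Take a closed ball $B\subset U$ centered in $S$. Then $B\cap S$ is a closed member of $\mathcal P$, and $B\subset G\cup(B\cap S)$. So the interior of $B$ lies in $G$. This is impossible, as its center lies in $S$.
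\end{proof}

\begin{lemma}\label{lem:merge}
Let $\mathcal A$ be a set of pairs $(x,m)$. Suppose that, for each $j\in\N$, an estimator $E_j$ has error less than $1/j$ on every pair in $\mathcal A$. Then some estimator has error zero on every pair in $\mathcal A$.
\end{lemma}

\begin{proof}
Let $J(t)$ be the largest integer $J\in[1,t+1]$ such that
\[
\|E_J[m](t)-E_i[m](t)\|\le2/i\qquad\text{for all } i\le J,
\]
and put $E[m](t):=E_{J(t)}[m](t)$. Fix $(x,m)\in\mathcal A$ and $n\in\N$. For large $t$, we have $\|E_i[m](t)-\phi(t,x)\|\le1/i$ for all $i\le n$. Then $J=n$ satisfies the displayed condition, so $J(t)\ge n$. Consequently, $\|E[m](t)-\phi(t,x)\|\le2/n+1/n$. As $n$ is arbitrary, the error is zero.
\end{proof}

\end{document}
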